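# The Price of Fairness in Long Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fairness-oriented treatment regime maximizes the mean outcome subject to a lower bound on a quantile. We determine what this constraint costs, and whom it helps, when the outcome accumulates over $T$ stages of a mixing Markov model in which treatment affects variability. As $T\to\infty$, the trade-offs between parts of the outcome distribution reduce to one budget inequality, which involves a single constant $\lambda$ of the model. The inequality is necessary and sufficient over all history-dependent regimes. In particular, the mean–quantile frontier converges to the curve $e^{-\lambda x}+e^{-\lambda y}=1$, where $x$ and $y$ are the shortfalls from the best mean and the best quantile. The best quantile exceeds that of the mean-optimal regime by $(2\lambda)^{-1}\log T+O(1)$. This gain does not protect the vulnerable: on the frontier, the average outcome of the worst-off patients falls by the full price $x$. A constraint on their average does protect them, at a price that we give in closed form.

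**Keywords:** Quantile, Dynamic Treatment Regime, Efficient Frontier, Lagrangian Duality

## 1 Introduction

A dynamic treatment regime chooses each treatment in light of the patient's history, and is usually judged by its mean outcome (Murphy, 2003). Because a good mean can hide a poor lower tail, quantile criteria have also been developed (Linn et al., 2017; Wang et al., 2018; Lei and Qu, 2026). Fang, Wang and Wang (2023) combine the two. Their fairness-oriented regime maximizes the mean while keeping the $\tau$-th quantile above a threshold $q$, and their Appendix F applies this criterion to an outcome summed over stages.

Their experiments suggest that a better tail costs little and that the Lagrangian duality gap is small. Three questions remain open. Which thresholds can be met? What does each cost? Are the worst-off patients better off as a result? We answer all three for regimes with many stages, such as those used in chronic care and mobile health.

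The answers follow from one law. Rank patients by total outcome and divide them into bands with shares $\ell_1,\dots,\ell_K$. Require the average of band $i$ to exceed its value under the mean-optimal regime by $g_i$, which may be negative. Require also that the $\tau_j$-th quantile be within $y_j$ of its largest possible value. We prove that these requirements can be met asymptotically if and only if

$$\sum_{i=1}^K \ell_i e^{\lambda g_i}+\sum_{j=1}^J e^{-\lambda y_j}\le 1. \tag{1}$$

The quantities in (1) are of order one, whereas the outcome has spread of order $\sqrt T$. The proof therefore needs the accuracy of an Edgeworth expansion, for an optimally controlled process with a discontinuous objective. We combine perturbed test functions (Evans, 1989) with barriers for the Bellman equation and a coupling.

Earlier work on quantile and chance-constrained decision processes provides algorithms and learning guarantees (Bäuerle and Ott, 2011; Li et al., 2022; Lu and Yi, 2026), or traces frontiers numerically (Kim and Jang, 2026). Mandl (1974) proved asymptotic normality of the total reward under regimes that approach the mean-optimal one. When actions tie exactly in mean, switching between their variances changes the limit law (McNamara, 1983; Wagner et al., 2020; Chen et al., 2023). These limit theorems work at the scale $\sqrt T$, where our frontier collapses to a point. Belkina et al. (2004) obtain a related logarithmic bound on the pathwise advantage over the optimal linear-quadratic regulator.

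The form of (1) is familiar in finance. Wealth divided by that of the growth-optimal portfolio has mean at most one (Bell and Cover, 1980), and in a complete market a budget constraint on quantiles describes the attainable distributions (Dybvig, 1988; He and Zhou, 2011). In that setting, Föllmer and Leukert (1999) solve the quantile problem, and Basak and Shapiro (2001) show that a quantile constraint deepens the worst losses. A binary treatment model has no such market structure. Our contribution is to prove that the structure emerges over long horizons, and to identify its constant.

**Paper Organization.** Section 2 describes the model. Section 3 solves the dual problem. Section 4 contains the main theorems, and Section 5 applies them to fairness constraints. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Fairness-Oriented Optimality over Many Stages

### 2.1 Notation and Setup

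At stage $t=1,\dots,T$, a patient has covariates $X_t$ in a standard Borel space and receives $A_t\in\{0,1\}$. Given the past, the stage outcome and the next covariates $(Y_t,X_{t+1})$ have law $\mathsf P(\cdot\mid X_t,A_t)$. We write $\mathbb E_{x,a}$ for expectation over $(Y,X')\sim\mathsf P(\cdot\mid x,a)$. The law of $X_1$ is arbitrary.

A regime $\pi$ may randomize and may use the whole history. Its total outcome $Y(\pi)=\sum_tY_t$ has mean $\mathcal M(\pi)$ and quantiles $\mathcal Q_u(\pi)=\inf\{y:\mathbb P(Y(\pi)\le y)\ge u\}$. Let $\pi^*$ be a mean-optimal regime obtained by backward induction. The *price* of $\pi$ is $\mathcal R(\pi)=\mathcal M(\pi^*)-\mathcal M(\pi)$.

**Assumption 1.** $Y$ is bounded. The laws of $X'$ under any two pairs $(x,a)$ are within total variation distance $\rho<1$.

The Bellman operator then contracts oscillations by the factor $\rho$. Hence there are a constant $\mu$ and a bounded function $v$ with $\mu+v(x)=\max_a\mathbb E_{x,a}\{Y+v(X')\}$. Put

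$$D=Y+v(X')-v(x)-\mu,\qquad \delta(x)=\mathbb E_{x,1}D-\mathbb E_{x,0}D,\qquad a^*(x)=1\{\delta(x)>0\}.$$

Let $m$ be the stationary law of the covariates under $a^*$, and let $\sigma^2=\int\mathbb E_{x,a^*(x)}D^2\,m(dx)$. Let $k$ be a bounded solution of $\sigma^2+k(x)=\mathbb E_{x,a^*(x)}\{D^2+k(X')\}$, and put

$$\gamma(x)=\mathbb E_{x,1}\{D^2+k(X')\}-\mathbb E_{x,0}\{D^2+k(X')\}.$$

Thus $\delta$ is the long-run effect of one treatment on the mean. Where $\delta=0$, the function $\gamma$ is its long-run effect on the variance.

**Assumption 2.** For all $x,a$ and $\epsilon>0$, $\mathbb P_{x,a}(|\delta(X')|\le\epsilon)\le C\epsilon$. Moreover $\sigma>0$, and for some $\kappa>0$,

$$\int(\delta+\theta\gamma)\big[1\{\delta+\theta\gamma>0\}-1\{\delta>0\}\big]\,dm=\kappa\theta^2+O(|\theta|^3)\quad\text{as }\theta\to0. \tag{2}$$

The first condition is the usual margin condition. Expansion (2) holds, for example, if under $m$ the conditional density $\mathsf f(\cdot\mid\gamma)$ of $\delta$ is uniformly Lipschitz near zero. In that case $\kappa=\frac12\mathbb E\{\gamma^2\mathsf f(0\mid\gamma)\}$, so $\kappa>0$ says that treatment affects the variance on the decision boundary. The constant in (1) is

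$$\lambda=2\sigma^2/\kappa .$$

Assumptions 1 and 2 hold throughout. To locate a single quantile within $o(1)$, we also need the outcome to have a continuous component.

**Assumption 3.** There are $c_0>0$, an interval $\mathcal I$ and a law $m_0$ such that $\mathsf P(\cdot\mid x,a)\ge c_0\,\mathrm{Unif}(\mathcal I)\otimes m_0$ for all $x,a$.

### 2.2 A Motivating Example

Repeat the example of Fang et al. (2023, Section 2.2) at every stage:

$$Y=1+3A+X-5AX+(1+A+2AX)\varepsilon .$$

Here $X\sim\mathrm{Unif}[0,1]$ is drawn afresh, and $\varepsilon$ is a standard normal variable conditioned on $[-3,3]$ and rescaled to unit variance. All three assumptions hold. We have $\delta(x)=3-5x$, $\gamma(3/5)=9.24$, $\kappa=9.24^2/10$ and $\sigma^2\approx5.06$, so $\lambda\approx1.19$.

By Section 5, coming within one unit of the best 0.10-th quantile costs about 0.31 in mean, in the limit. It also *lowers* the average of the worst-off tenth by 0.31. Raising that average by one unit costs only about 0.12.

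### 2.3 Fairness Criteria

The least price in the problem of Fang et al. (2023), and the largest possible quantile, are

$$\mathcal R_\tau(q)=\inf\{\mathcal R(\pi):\mathcal Q_\tau(\pi)\ge q\},\qquad \mathcal Q_\tau^\dagger=\sup_\pi\mathcal Q_\tau(\pi).$$

For $0\le u<u'\le1$, the *gain* of the band $(u,u')$ is

$$\mathcal G_{u,u'}(\pi)=\frac1{u'-u}\int_u^{u'}\{\mathcal Q_s(\pi)-\mathcal Q_s(\pi^*)\}\,ds.$$

So $\mathcal G_{0,1}=-\mathcal R$, and $\mathcal G_{0,\tau}$ is the change in the average outcome of the worst-off fraction $\tau$. Bands refer to ranks under each regime, not to fixed individuals. We suppress dependence on $T$. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $z_\tau=\Phi^{-1}(\tau)$.

## 3 Lagrangian Dual Problem and its Properties

In this section and in the Appendix we divide outcomes by $\sigma$, so that $\sigma=1$. This replaces $\lambda$ by $\sigma\lambda$ and leaves the statements of Sections 4 and 5 invariant. Put $S(\pi)=Y(\pi)-\mathcal M(\pi^*)$.

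We dualize the constraint on the probability scale, using

$$\mathbb P\{Y(\pi)\ge q\}>1-\tau\ \Longrightarrow\ \mathcal Q_\tau(\pi)\ge q\ \Longrightarrow\ \mathbb P\{Y(\pi)\ge q\}\ge1-\tau. \tag{3}$$

Define

$$\mathcal L(\eta,g)=\sup_\pi\big[\mathbb P\{S(\pi)\ge z_\tau\sqrt T+g\}-(1-\tau)-\eta\mathcal R(\pi)\big].$$

**Proposition 1.** *Fix $\tau\in(0,1)$ and put $p=\varphi(z_\tau)/\sqrt T$. Uniformly over $\eta\in[0,1]$ and $g=O(\log T)$,*

$$\mathcal L(\eta,g)=-pg-\lambda^{-1}\{(p+\eta)\log(p+\eta)-\eta\log\eta\}+p\,\zeta,\qquad \zeta=O(1).$$

*Under Assumption 3, $\zeta\to c_3(z_\tau^2-1)+c_*$ as $T\to\infty$ and $\eta\to0$, where $c_3,c_*$ depend only on $\mathsf P$.*

*Proof.* See Appendix B. ∎

Under Assumption 3, taking $\eta=0$ and using (3) gives

$$\mathcal Q_\tau^\dagger=\mathcal M(\pi^*)+z_\tau\sqrt T+\frac1\lambda\log\frac{\sqrt T}{\varphi(z_\tau)}+c_3(z_\tau^2-1)+c_*+o(1). \tag{4}$$

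Now fix $J\ge0$ distinct levels $\tau_j\in(0,1)$ and thresholds $q_j=\mathcal Q^\dagger_{\tau_j}-y_j+o(1)$. Put

$$b_j(\pi)=\frac{\sqrt T}{\varphi(z_{\tau_j})}\big[\mathbb P\{Y(\pi)\ge q_j\}-(1-\tau_j)\big].$$

A *step sequence* has the form $w_T(s)=d_0+\sum_{l\le L}d_l1\{s<t_{l,T}\}$, with fixed coefficients and with $t_{l,T}/\sqrt T\to t_l\in\mathbb R\setminus\{z_{\tau_1},\dots,z_{\tau_J}\}$. Its limit is $w(z)=d_0+\sum_ld_l1\{z<t_l\}$. Define the linear functional

$$\mathcal D_\pi(w_T)=\mathbb E\int_0^{S(\pi)}w_T-\mathbb E\int_0^{S(\pi^*)}w_T .$$

**Proposition 2.** *Suppose that $J=0$ or Assumption 3 holds. Let $w_T\ge c>0$ be a step sequence, let $\nu_j>0$, and put $\Sigma=\int w\varphi+\sum_j\nu_j$. Then*

$$\sup_\pi\Big[\mathcal D_\pi(w_T)+\sum_j\nu_j\{b_j(\pi)-y_j\}\Big]\longrightarrow\frac1\lambda\Big[\int (w\log w)\varphi+\sum_j\nu_j\log\nu_j-\Sigma\log\Sigma\Big]. \tag{5}$$

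*If regimes $\pi_T$ attain this limit, then for every step sequence $\tilde w_T$ and every $j$,*

$$\mathcal D_{\pi_T}(\tilde w_T)\to\frac1\lambda\int\tilde w\,\log\frac w\Sigma\;\varphi,\qquad b_j(\pi_T)-y_j\to\frac1\lambda\log\frac{\nu_j}\Sigma . \tag{6}$$

*Proof.* See Appendix C. ∎

## 4 Asymptotic Theory

We first describe the feasible thresholds and the order of their prices.

**Theorem 3.** *Fix $\tau\in(0,1)$. Then*

$$\mathcal Q_\tau^\dagger=\mathcal Q_\tau(\pi^*)+\frac{\log T}{2\lambda}+O(1).$$

*There is a constant $C$ such that, whenever $C\le g\le(2\lambda)^{-1}\log T-C$,*

$$C^{-1}\frac{e^{\lambda g}}{\sqrt T}\le\mathcal R_\tau\{\mathcal Q_\tau(\pi^*)+g\}\le C\frac{e^{\lambda g}}{\sqrt T}.$$

*Proof.* See Appendix D. ∎

Any fixed fraction, below one, of the possible quantile gain therefore has a vanishing price. Our main theorem resolves the remaining trade-off exactly.

**Theorem 4.** *Fix $0=u_0<\dots<u_K=1$ and put $\ell_i=u_i-u_{i-1}$. Fix distinct levels $\tau_1,\dots,\tau_J\in(0,1)$ that differ from every $u_i$, and real numbers $g_i,y_j$. Suppose that $J=0$ or Assumption 3 holds. There exist regimes $\pi_T$ with*

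$$\mathcal G_{u_{i-1},u_i}(\pi_T)\ge g_i-o(1)\ \text{ for all } i,\qquad \mathcal Q_{\tau_j}(\pi_T)\ge\mathcal Q^\dagger_{\tau_j}-y_j-o(1)\ \text{ for all } j$$

*if and only if (1) holds. Necessity also holds along any subsequence of horizons.*

*Proof.* See Appendix E. ∎

**Remark 5.** The following explanation is heuristic and is not used in the proofs. By (2), changing the per-stage standard deviation by a small amount $a$ costs $\lambda a^2/2$ in mean. The advantage over $\pi^*$ thus resembles $\int a\,dW-\frac\lambda2\int a^2dt$ for a Brownian motion $W$. Multiplying by $\lambda$ and exponentiating gives a nonnegative local martingale started at one, which suggests (1).

The regimes constructed in Appendix C follow this picture. Before the last $T^{0.45}$ stages, they treat when $\delta(X_t)+\theta_t\gamma(X_t)>0$. The coefficient $\theta_t$ is an explicit function of the patient's running total, proportional to the drift of Föllmer (1985).

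## 5 Application to Fairness Constraints

**Corollary 6.** *Under Assumption 3, fix $y>0$ and define $x$ by $e^{-\lambda x}+e^{-\lambda y}=1$. Then $\mathcal R_\tau(\mathcal Q_\tau^\dagger-y)\to x$. Moreover, any feasible regimes $\pi_T$ with $\mathcal R(\pi_T)\to x$ satisfy*

$$\mathcal G_{u,u'}(\pi_T)\to-x\quad\text{for all }0\le u<u'\le1 .$$

The limiting frontier is the same for every $\tau$. Every band bears the same loss, including the band $(0,\tau)$ that the constraint is meant to protect. Constraining that band directly gives a different result.

**Corollary 7.** *If $0\le g<\lambda^{-1}\log(1/\tau)$, then*

$$\inf\{\mathcal R(\pi):\mathcal G_{0,\tau}(\pi)\ge g\}\longrightarrow\frac{1-\tau}{\lambda}\log\frac{1-\tau}{1-\tau e^{\lambda g}}-\tau g .$$

*If $g\ge\lambda^{-1}\log(1/\tau)$, the infimum tends to infinity.*

*Proof of Corollaries 6 and 7.* See Appendix F. ∎

**Remark 8.** Fang et al. (2023) dualize on the quantile scale, through $\mathcal M+\nu(\mathcal Q_\tau-q)$. For $q=\mathcal Q^\dagger_\tau-y$, the population duality gap over all regimes tends to zero under Assumption 3. Indeed, the nonnegative monotone functions $y'\mapsto\mathcal R_\tau(\mathcal Q^\dagger_\tau-y')$ converge to the convex function $x(y')$ of Corollary 6, and $x(0+)=\infty$. The dual value at $\nu=-x'(y)=1/(e^{\lambda y}-1)$ is therefore $\mathcal M(\pi^*)-x(y)+o(1)$.

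## 6 Discussion

For long regimes, these results confirm two observations of Fang et al. (2023): most quantile gains are cheap, and the duality gap is small. They also show that meeting a quantile threshold is no evidence of benefit to the worst-off. A constraint on the lower-tail average serves that purpose, up to the limit in Corollary 7.

The results concern the population problem and are asymptotic in $T$. They give no guarantee for two-stage trials or for estimated regimes. Assumption 1 excludes permanent differences between patients. With finitely many disjoint baseline groups and separate constraints for each, the theorems apply within each group, with its own $\lambda$. Estimating $\lambda$ and the regimes of Remark 5 is a natural next problem.

# Appendix

## A Preliminary Lemmas

Constants $c,C>0$ may change between lines. The symbol $\tilde O$ hides powers of $\log r$ or $\log T$. Primes denote derivatives in $s$. A function is *caloric* if it solves $\partial_rF=\frac12F''$. An example is $p_r(s)=r^{-1/2}\varphi(s/\sqrt r)$.

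Let $v_r$ be the optimal expected outcome with $r$ stages left, with $v_0=0$. Put

$$D_r=Y+v_{r-1}(X')-v_r(x),\qquad \Delta_r(x,a)=-\mathbb E_{x,a}D_r\ge0 .$$

Then $\min_a\Delta_r=0$. By the contraction property, $|D_r-D|\le C\rho^r$ and $|D_r|\le C_0$, where we may assume $\rho>0$. With $N=1\{a\ne a^*(x)\}$, this gives $\Delta_r=N|\delta|+O(\rho^r)$. The process

$$S_t=\sum_{i\le t}Y_i+v_{T-t}(X_{t+1})-\mathcal M(\pi^*)$$

has increments $D_{T-t+1}$. Its initial value $S_0$ is bounded and centered, $S_T=S(\pi)$, and $\mathbb ES_T=-\mathcal R(\pi)$.

Put $\Gamma=(a-a^*)\gamma$, $\chi(x)=\mathbb E_{x,a^*(x)}\{D^3/6+k(X')D/2\}$ and $c_3=m(\chi)$. For smooth $W$, write $W^\sharp(x,s)=W(s)+\frac12k(x)W''(s)$. Taylor's theorem and the equation for $k$ give

$$\begin{aligned}\mathbb E_{x,a}W^\sharp(X',s+D_r)-W^\sharp(x,s)={}&\tfrac12W''-\Delta_rW'+\tfrac12\Gamma W''+\chi W'''\\&+O\Big(N|W'''|+\rho^r(|W''|+|W'''|)+\sup_{|y|\le C_0}|W^{(4)}(s+y)|\Big).\end{aligned}\tag{7}$$

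Let $P_*$ be the covariate kernel under $a^*$. For bounded $\psi$, put $\mathcal K\psi=\sum_{i\ge0}\{P_*^i\psi-m(\psi)\}$ and $\|\psi\|_*=\sup_{x,a}|\mathbb E_{x,a}\psi(X')|$. By Assumption 1,

$$P_*\mathcal K\psi=\mathcal K\psi-\psi+m(\psi),\qquad\|\mathcal K\psi-\psi\|_\infty\le C\|\psi\|_* . \tag{8}$$

**Lemma 9.** *Let $U$ be 1-Lipschitz, $1\le t\le T$, $T\geq 2$ and $\mathcal R_t=-\mathbb ES_t$. For every regime and initial law, there is $\bar u\in[\inf U',\sup U']$ with*

$$\mathbb EU(S_t)=(U*p_t)(0)-\bar u\,\mathcal R_t+O\big(\log T+\sqrt{\mathcal R_t\log T}\big).$$

*If $\mathcal R_t=\tilde O(1)$ and $t\ge T/2$, the Kolmogorov distance between $S_t$ and $N(0,t)$ is $\tilde O(T^{-1/4})$.*

*Proof.* The function $F_n=U*p_n$ satisfies $|F_n^{(i)}|\le Cn^{-(i-1)/2}$ for $1\le i\le 4$, and $|F_1-U|\le C$. Telescope $F^\sharp_{t-i+1}(X_{i+1},S_i)$ over $i$. By (7), stage $i$ contributes $-\Delta_rF_n'+O(N_in^{-1/2}+n^{-1}+\rho^r)$, where $n=t-i+1$ and $r=T-i+1$.

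For $i\ge2$, the margin condition gives $\mathbb EN_i\le C\epsilon+\mathbb E(N_i|\delta(X_i)|)/\epsilon$ for every $\epsilon>0$. Hence $\sum_{i\le t}(\mathbb EN_i)^2\le C(\mathcal R_t+1)$, and Cauchy–Schwarz proves the expansion. It bounds the Wasserstein distance $d_W$ by $C(\mathcal R_t+\log T)$. The Kolmogorov distance is at most $C(d_W/\sqrt t)^{1/2}$. ∎

We next construct an approximate solution of the Bellman equation. Let $F,h$ be caloric, with $f=F'>0$. Put $\theta=f'/(2f)$ and $a^\theta=1\{\delta+\theta\gamma>0\}$, and define

$$H=\max_a\,(a-a^*)(\delta f+\tfrac12\gamma f'),\qquad G=-\lambda^{-1}f\log f+c_3rf''+h,$$

$$B_r(x,s)=(F+G)^\sharp+\mathcal K(H+\chi f''). \tag{9}$$

Here $\mathcal K$ acts on $x$, and $a^\theta$ attains the maximum in $H$. The residual is

$$\mathcal A_r(a)=\mathbb E_{x,a}B_r(X',s+D_{r+1})-B_{r+1}(x,s).$$

Write $I_r(x)=1\{|\delta(x)|\le r^{-1/2}\log^2r\}$. By the margin condition, $\|I_r\|_*=\tilde O(r^{-1/2})$.

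**Lemma 10.** *Suppose that $e^{-\log^2r}\le n\le f_r(s)\le e^{\log^2r}$ and that, on the box $[r,r+1]\times[s-C_0,s+C_0]$,*

$$|f^{(i)}|\le C(r^{-1/2}\log r)^in\quad(1\le i\le6),\qquad h^{(i)}=\tilde O(r^{-i/2}n)\quad(1\le i\le4).$$

*Then, for large $r$ and both actions,*

$$\mathcal A_r(a)\le-\tfrac12(1-I_r)\Delta_{r+1}n+\tilde O(n)(I_r/r+r^{-3/2}).$$

*For $a=a^\theta$, we have $(1-I_r)\Delta_{r+1}=0$ and $|\mathcal A_r(a)|\le\tilde O(n)(I_r/r+r^{-3/2})$.*

*Proof.* Write $\Delta=\Delta_{r+1}$ and $\psi=H+\chi f''$. Let $\approx$ denote equality up to

$$\tilde O(n)\{\Delta r^{-1/2}+(N+I_r)/r+r^{-3/2}\}.$$

We compute the contributions of the three parts of (9) to $\mathcal A_r$.

By (7) and the heat equation, $F^\sharp$ contributes $\approx-\Delta f+\frac12\Gamma f'+\chi f''$.

We have $\partial_r^l\partial_s^iG=\tilde O(nr^{-l-i/2})$ for $1\le2l+i\le4$. So $G^\sharp$ contributes

$$\approx\tfrac12G''-\partial_rG=-\frac{f'^2}{2\lambda f}-c_3f''\approx-m(\psi).$$

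The last step uses (2), the identity $\kappa/4=1/(2\lambda)$, and $f|\theta|^3\le|f'|\theta^2$.

On the box, $H$ vanishes unless $|\delta|\le Cr^{-1/2}\log r$. Hence $|H|\le C|f'|I_r$ and $\|\psi\|_*=\tilde O(n/r)$. For the same reason, $\psi$ varies over the box by at most $\tilde O(n/r)(I_r+r^{-1/2})$. By (8), the last two bounds also hold for $\mathcal K\psi$. We may therefore freeze $(r,s)$ in $\mathcal K\psi$ and replace $a$ by $a^*$. By (8), this part contributes $\approx m(\psi)-\psi$.

Adding the three contributions gives

$$\mathcal A_r(a)\approx-\Delta f+\tfrac12\Gamma f'-H.$$

If $I_r=0$, then $H=0$, $a^\theta=a^*$ and $\Delta(x,a^*)=0$. The other action has $\Delta\ge\frac12r^{-1/2}\log^2r$, so $\frac12\Delta f$ absorbs $\frac12\Gamma f'$ and the errors involving $\Delta$ and $N$.

If $I_r=1$, then $\Delta=\tilde O(r^{-1/2})$. Replacing $\Delta$ by $N|\delta|$ costs $O(\rho^rf)=O(nr^{-3/2})$. The right side is then nonpositive, and it is zero at $a^\theta$. ∎

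## B Proof of Proposition 1

Let $V_0(x,s)=1\{s\ge0\}+\eta s$ and

$$V_{r+1}(x,s)=\max_a\mathbb E_{x,a}V_r(X',s+D_{r+1}). \tag{10}$$

This is the optimal value over all regimes. The difference $V_r-\eta s$ lies in $[0,1]$, and it equals $1\{s>0\}$ when $|s|>C_0r$.

Write $z=s/\sqrt r$ and $p=p_r(s)$. In this section, $B_r$ denotes (9) for $F=\Phi(z)+\eta s$ and $h=0$, plus the constant $\lambda^{-1}\eta\log\eta$. Its logarithmic term is then $-\lambda^{-1}\Lambda(p)$, where

$$\Lambda(p)=(p+\eta)\log(p+\eta)-\eta\log\eta,\qquad|\Lambda(p)|\le Cp(1+|\log p|).$$

All bounds below are uniform in $\eta\in[0,1]$. Put $\omega=\omega(z)=(1+z^2/400)^{-2}$, which satisfies $|d\omega/dz|\le\omega/10$.

### B.1 Barriers

Let $h_r$, $r\ge r_1$, be caloric with

$$|h_r^{(i)}|\le Ar^{-i/2}(1+|z|)^ip\qquad(0\le i\le4). \tag{11}$$

For $\epsilon\in[r_1^{-1/4},1]$, put

$$\alpha_r=\epsilon(r_1/r)^{1/4},\quad e_r=\alpha_rr^{-1/2}\omega,\quad\iota_r=r^{-7/5}\omega I_{r-1}(x),\quad\xi_r=C_1\sum_{i=r_1}^{r-1}\alpha_i/i,$$

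$$B_r^\pm=B_r+h_r^\sharp\pm(\xi_rp_r^\sharp+e_r+\iota_r).$$

Note that $r^{-1/4}\le\alpha_r\le1$ and $\xi_r\le5C_1\epsilon$.

**Lemma 11.** *There are $C_1$, depending only on $\mathsf P$, and $r_0(A)$ such that the following holds for $r_1\ge r_0(A)$. Let $\hat V$ solve (10) with $\hat V_r\le1+\eta s$ for all $r$. If either of the inequalities $\hat V_r\le B_r^+$ and $\hat V_r\ge B_r^-$ holds everywhere at $r=r_1$, then it holds for all $r\ge r_1$.*

*Proof.* Call $|z|\le\log r$ the central zone. There Lemma 10 applies with $n=p$ and caloric term $h\pm\xi_rp$, with $\xi_r$ frozen. Outside the zone, Gaussian decay gives

$$B_r+h_r^\sharp\pm\xi_rp_r^\sharp=\eta s+1\{s>0\}+O(r^{-10}\omega) \tag{12}$$

throughout the box. Inside the zone, the left side of (12) differs from $F$ by $\tilde O(r^{-1/2})\varphi(z)$. By Mills' ratio, for large $r$ and all $(x,s)$,

$$|B_r^\pm-\eta s-\Phi(z)\mp e_r|\le\tfrac12\big[\min\{\Phi(z),1-\Phi(z)\}+e_r\big]. \tag{13}$$

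Next, $\partial_r\log e_r=r^{-1}\{5/4-800/(400+z^2)\}$ and $|e_r''|\le Ce_r/\{r(1+z^2)\}$. With $\Delta=\Delta_{r+1}$, this gives

$$\mathbb E_{x,a}e_r(s+D_{r+1})-e_{r+1}(s)\le-\Delta e_r'-e_r/r+C\alpha_rp/r .$$

Choose $C_1$ so that $(\xi_{r+1}-\xi_r)p^\sharp_{r+1}$ absorbs the last term in the zone. Outside the zone both terms are $O(r^{-10}\omega)$.

The slack $e_r/r\ge r^{-7/4}\omega$ absorbs the errors $\tilde O(r^{-2})\omega$ from Lemma 10 and (12). It also absorbs $\mathbb E_{x,a}\iota_r(X',s+D_{r+1})=\tilde O(r^{-19/10})\omega$. The term $\iota_{r+1}$ absorbs all errors of size $\tilde O(r^{-3/2})\omega I_r$, including $I_r\Delta|e_r'|$.

For $B^-$, use $a^\theta$ in the zone and an action with $\Delta=0$ outside it. No terms remain, so $\mathbb E_{x,a}B_r^-(X',s+D_{r+1})\ge B^-_{r+1}(x,s)$.

For $B^+$, we need the reverse inequality for both actions, but only at points where $B^+_{r+1}<1+\eta s$. At other points, $\hat V_{r+1}\le B^+_{r+1}$ is automatic. The only term still to control is $-(1-I_r)\Delta e_r'$, which is nonpositive for $s\le0$.

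For $s>0$, the condition $B^+_{r+1}<1+\eta s$ and (13) give $e_{r+1}<3\{1-\Phi(s/\sqrt{r+1})\}$. Hence $z=O(\sqrt{\log r})$ and $e_r\le4\varphi(z)$, so $|e_r'|\le0.4p$. The negative term in Lemma 10 therefore absorbs $-(1-I_r)\Delta e_r'$. Induction on $r$ completes the proof. ∎

### B.2 The Remainder

**Lemma 12.** *Put $\Xi_r=V_r-B_r$. For large $r$,*

$$|\Xi_r|\le C(p+r^{-3/4}\omega). \tag{14}$$

*Under Assumption 3 there is $c_*$ such that, for each $\epsilon>0$, all sufficiently small $\eta$ and all sufficiently large $r$,*

$$|\Xi_r-c_*p|\le\epsilon p+C_\epsilon r^{-3/4}\omega. \tag{15}$$

*Proof.* Take $h=0$, $\epsilon=1$ and a fixed large $r_1$. By (13), $B^+_{r_1}-\eta s$ is nonnegative, and it is at least one for large $s$. Likewise $B^-_{r_1}-\eta s$ is at most one, and it is nonpositive for large $-s$. So for a constant $b$,

$$B^-_r(x,s-b)+\eta b\le V_r(x,s)\le B_r^+(x,s+b)-\eta b$$

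holds at $r=r_1$. Applying Lemma 11 to $V_r(x,s\mp b)\pm\eta b$ extends it to all $r\ge r_1$. The shift changes $\Phi(z)$ by $O(p+r^{-10}\omega)$, and it changes the correction terms in $B_r$ by $\tilde O(r^{-1})\omega$. This proves (14).

*Step 1: equicontinuity for $\eta=0$.* Fix $M$ and $\vartheta\in(0,1/2)$, and put $L=\lfloor\vartheta r\rfloor$. Start two patients, each with $r$ stages left, at $(x,s)$ and $(\tilde x,\tilde s)$, where $|s|\le M\sqrt r$ and $|s-\tilde s|<\sqrt L$. The first uses the maximizers in (10), and the second uses $a^\theta$.

Let $d=S-\tilde S$. Let $d^0$ be $d$ minus the difference of the two patients' current continuation values. Then $|d-d^0|\le C$, and $d^0$ changes by $Y-\tilde Y$ at each stage.

We couple the patients using Assumption 3. With probability $c_0$ at each stage, they share the next covariates, drawn from $m_0$, and $Y$ is uniform on $\mathcal I$. In that case $\tilde Y$ is the cyclic shift of $Y$ within $\mathcal I$ by $d^0$, truncated to $\pm|\mathcal I|/2$. Otherwise they move independently under the residual kernels. For a large constant $C_2$:

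- If $|d|\le C_2$, they *meet*, meaning $(X,S)=(\tilde X,\tilde S)$, within a bounded number of stages with probability at least $c$. So the expected number of such times before meeting is $O(1)$.
- If $|d|>C_2$, then $d$ keeps its sign at the next stage, and its increment has second moment at least $c$.

Let $\varsigma$ be the first time that they meet, or $|d|\ge\sqrt L$, or $|S|\ge(M+1)\sqrt r$, or $L$ stages have passed. Before $\varsigma$, both patients have $p\asymp r^{-1/2}$. The process $V$ is a martingale for the first patient and a supermartingale for the second. Lemma 10 and optional stopping give

$$\begin{aligned}\Xi_r(x,s)&\le\mathbb E\,\Xi_{r-\varsigma}(X,S)-cr^{-1/2}\,\mathbb E\sum(1-I)\Delta+\tilde O(r^{-1}),\\ \Xi_r(\tilde x,\tilde s)&\ge\mathbb E\,\Xi_{r-\varsigma}(\tilde X,\tilde S)-\tilde O(r^{-1}),\end{aligned}\tag{16}$$

where the sum runs over the first patient's stages before $\varsigma$. By (14), its expectation is $O(1)$. The margin condition gives $\mathbb E\sum I\Delta=\tilde O(1)$. So each patient has total expected drift $\tilde O(1)$.

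The two properties of the coupling now yield

$$\mathbb E|d_\varsigma|\le|s-\tilde s|+\tilde O(1),\qquad c\,\mathbb E\varsigma-\tilde O(\sqrt L)\le\mathbb Ed_\varsigma^2\le(\sqrt L+2C_0)\,\mathbb E|d_\varsigma| .$$

By the inequalities of Markov and Doob, the probability of not meeting by time $\varsigma$ is at most $C(|s-\tilde s|/\sqrt L+\vartheta)+o(1)$. Subtract the two lines of (16), and then exchange the patients. This gives

$$\sqrt r\,|\Xi_r(x,s)-\Xi_r(\tilde x,\tilde s)|\le C_M\Big(\frac{|s-\tilde s|}{\sqrt{\vartheta r}}+\vartheta\Big)+o(1).$$

*Step 2: convergence.* By Step 1 and Arzelà–Ascoli, along a subsequence $\sqrt r\,\Xi_r(x,z\sqrt r)$ converges to a continuous function $\mathsf e(z)$, locally uniformly in $z$ and uniformly in $x$. By (14), $|\mathsf e|\le C\varphi$, and the convergence remains uniform after division by $\omega$. Put $c_*=\int\mathsf e$.

Given $\epsilon\in(0,1)$, choose $\mathsf h\in C_c^\infty$ with $|\mathsf e-\mathsf h|\le\epsilon\omega/4$. Let $h_r$ be caloric with $h_{r_1}(s)=r_1^{-1/2}\mathsf h(s/\sqrt{r_1})$. It satisfies (11) with $A$ depending only on $\mathsf h$. To see this, differentiate $\mathsf h$ when $r\le2r_1$, and differentiate the heat kernel otherwise.

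Fix $r_1$ in the subsequence so large that Lemma 11 applies and $|\Xi_{r_1}-h_{r_1}^\sharp|\le e_{r_1}/2$ for $\eta=0$. At this fixed $r_1$, the remainder is continuous at $\eta=0$, uniformly after division by $\omega$. Indeed, $V_{r_1}-\eta s$ changes by $O(\eta r_1)$, and only on $|s|\le C_0r_1$, while the correction terms in $B_{r_1}$ are continuous in $\eta$ with Gaussian tails.

Hence $B^-_{r_1}\le V_{r_1}\le B^+_{r_1}$ for small $\eta$. Lemma 11 gives $|\Xi_r-h_r|\le C\epsilon p+C_\epsilon r^{-3/4}\omega$ for all $r\ge r_1$. Finally, $h_r=(\int\mathsf h)p+O_\epsilon(r^{-1}\omega)$ and $|\int\mathsf h-c_*|\le C\epsilon$. Renaming $\epsilon$ proves (15). ∎

To finish the proof of Proposition 1, put $q=z_\tau\sqrt T+g$. Then

$$\mathcal L(\eta,g)+1-\tau=\mathbb EV_T(X_1,S_0-q)+\eta q,$$

$$V_T(x,s)=\eta s+\Phi(s/\sqrt T)-\lambda^{-1}\Lambda(p_T)+c_3Tp_T''+\Xi_T+\tilde O(T^{-1}).$$

Use $\mathbb ES_0=0$ and $Tp_T''=(z^2-1)p_T$, expand around $s=-z_\tau\sqrt T$, and apply Lemma 12. ∎

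## C Proof of Proposition 2

Put $\bar q_j=q_j-\mathcal M(\pi^*)$ and $\beta_j=\nu_j\sqrt T/\varphi(z_{\tau_j})$, and define

$$U(s)=\int_0^sw_T+\sum_j\beta_j1\{s\ge\bar q_j\},\qquad F_r=U*p_r .$$

In this section $V$ solves (10) from $V_0=U$. Fix $\epsilon>0$. Let $\bar B^\pm$ be (9) for this $F$ and

$$h^\pm_r(s)=\sum_j\beta_j(\lambda^{-1}\log\beta_j+c_*\pm\epsilon)\,p_r(s-\bar q_j).$$

*Step 1: the last $r_2=\lfloor T^{0.45}\rfloor$ stages.* Let $\mathcal Z$ be the set of points within $T^{0.48}$ of a jump of $w_T$. We claim that

$$\bar B^-_{r_2}-\mathrm{err}\le V_{r_2}-\lambda^{-1}w_T\log w_T\le\bar B^+_{r_2}+\mathrm{err}, \tag{17}$$

where

$$\mathrm{err}(s)=C_\epsilon\sqrt T\,r_2^{-3/4}\sum_j\omega\Big(\frac{s-\bar q_j}{\sqrt{r_2}}\Big)+C(\log T)1_{\mathcal Z}(s)+o(1).$$

The value $V_{r_2}(x,s)$ depends on $U$ only within distance $C_0r_2$ of $s$. Gaussian contributions from distances beyond $T^{0.48}$ are smaller than any power of $T$. There are three cases.

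Within $T^{0.48}$ of $\bar q_j$, the problem is, up to an additive constant, $\beta_j$ times that of Appendix B with $\eta=w_T(\bar q_j)/\beta_j\to0$. Here $f=\beta_j(p+\eta)$ up to a negligible error, and

$$-\beta_j\Lambda(p)=-f\log f+\beta_jp\log\beta_j+w_T\log w_T .$$

So (17) follows from (15).

On $\mathcal Z$, Lemma 9 gives $V_{r_2}=F_{r_2}+O(\log T)$, while $\bar B^\pm_{r_2}=F_{r_2}+O(1)$.

Elsewhere $U$ is affine and increasing within reach. So $V_{r_2}=U$, while $\bar B^\pm_{r_2}=U-\lambda^{-1}w_T\log w_T+o(1)$. This proves (17).

*Step 2: the earlier stages.* For $r_2\le r\le T$, Lemma 10 applies at every $s$ with $n=f_r(s)$, because $f\ge c$.

Consider a regime with $\mathcal R_{T-r_2}=\tilde O(1)$. Then $\mathbb Ef_r(S_{T-r-1})\le C+\tilde O(T^{1/4}r^{-1/2})$. This is immediate for $r\ge T/2-1$, and otherwise follows from the Kolmogorov bound in Lemma 9. The function $f_r$ changes by a bounded factor over one step. Conditioning one stage earlier therefore replaces $I_r$ by $\tilde O(r^{-1/2})$, except at the first stage, whose error is $\tilde O(1/T)$.

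The errors in Lemma 10 thus have total expectation $\tilde O(r_2^{-1/2}+T^{1/4}/r_2)=o(1)$. The Kolmogorov bound also gives

$$\mathbb E\,\mathrm{err}(S_{T-r_2})=\tilde O(r_2^{-1/4}+T^{1/4}r_2^{-3/4}+T^{-0.02})+o(1)=o(1),$$

and $\mathbb E(w_T\log w_T)(S_{T-r_2})\to\int(w\log w)\varphi$. Telescoping $\bar B^+$ and using (17), we obtain

$$\mathbb EU(S_T)\le\mathbb E\bar B_T^+(X_1,S_0)+\lambda^{-1}\int(w\log w)\varphi+o(1).$$

Now use $a^\theta$ until $r_2$ stages remain, and the maximizers in (10) afterwards. This regime has $\mathcal R_{T-r_2}=\tilde O(1)$ by the margin condition. By Lemma 10, it satisfies the reverse inequality with $\bar B^-$.

In particular, the optimal value is at least $F_T(0)-C$. On the other hand, Lemma 9 and Proposition 1 with $\eta=0$ show that every regime has

$$\mathbb EU(S_T)\le F_T(0)-c\mathcal R+C\big(\log T+\sqrt{\mathcal R\log T}\big).$$

So an optimal regime has $\mathcal R=O(\log T)$, and the upper bound applies to it.

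Since $S_0$ is bounded and centered and $f_T(0)\to\Sigma$, letting $\epsilon\to0$ gives

$$\sup_\pi\mathbb EU(S_T)=F_T(0)+c_3TF_T'''(0)+\frac1\lambda\Big[\int(w\log w)\varphi-\Sigma\log\Sigma\Big]+\sum_j\nu_j\Big(\frac{\log\beta_j}\lambda+c_*\Big)+o(1).$$

*Step 3: centering and differentiation.* The $j$-th jump of $U$ contributes

$$\beta_j(1-\tau_j)-\nu_j(\bar q_j-z_{\tau_j}\sqrt T)+\nu_jc_3(z_{\tau_j}^2-1)+o(1)$$

to $F_T(0)+c_3TF_T'''(0)$. Let $\mathcal N(w_T)$ be the contribution of $\int_0^sw_T$. It is linear in $w_T$, and $\mathcal N(1)=0$. Substituting (4) proves (5) with $\mathcal D_\pi$ replaced by

$$\mathcal D'_\pi(w_T)=\mathbb E\int_0^{S(\pi)}w_T-\mathcal N(w_T).$$

Suppose that $\pi_T$ attains this limit. Apply the same limit to $w_T\pm\epsilon\tilde w_T$, or to $\nu_j\pm\epsilon$. Subtract, divide by $\epsilon$, and let first $T\to\infty$ and then $\epsilon\to0$. The right side of (5) is differentiable in these directions, and its derivatives give (6) for $\mathcal D'$.

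Finally, $\pi^*$ attains the limit for $w\equiv1$ and $J=0$. So $\mathcal D'_{\pi^*}(\tilde w_T)\to0$ for every step sequence. Since $\mathcal D_\pi=\mathcal D'_\pi-\mathcal D'_{\pi^*}$, both claims follow. ∎

## D Proof of Theorem 3

We first show that $\mathcal Q_\tau(\pi^*)=\mathcal M(\pi^*)+z_\tau\sqrt T+O(1)$. We use the Berry–Esseen theorem of Nagaev (1961). For a bounded function of a uniformly ergodic Markov chain with positive asymptotic variance, and any initial law, it bounds the Kolmogorov distance between the normalized sum of $t$ terms and $N(0,1)$ by $C/\sqrt t$.

Let $\bar\pi$ copy $\pi^*$ at stage 1 and use $a^*$ afterwards. Nagaev's theorem applies to its chain $(Y_t,X_{t+1})$, and $\mathcal M(\pi^*)=T\mu+O(1)$. Couple $\bar\pi$ and $\pi^*$ until they first disagree.

A disagreement at stage $t$, with $r$ stages left, requires $|\delta(X_t)|\le C\rho^r$. Given the history through $A_{t-1}$, this has probability at most $C\rho^r$. If the two totals then fall on opposite sides of a point $y$, the sum of the first $t-2$ outcomes lies within $Cr$ of $y$. The two distribution functions therefore differ by at most

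$$C\sum_{r\le T/2}\rho^rr/\sqrt T+C\sum_{r>T/2}\rho^r=O(T^{-1/2}).$$

This proves the claim.

By Proposition 1, for the threshold $\mathcal Q_\tau(\pi^*)+g$ the dual value, which we now denote by $\mathcal L(\eta)$, is

$$\mathcal L(\eta)=p\Big\{\frac1\lambda\log\frac1{\eta+p}-g+O(1)\Big\}.$$

Taking $\eta=0$ and using (3) proves the first assertion.

For the lower bound on the price, take $\eta=e^{-\lambda(g-C')}$ with $C'$ large. Then $\mathcal L(\eta)\le-p$, so every feasible regime has $\eta\mathcal R\ge p$.

For the upper bound, take $\eta=e^{-\lambda(g+C')}$. Then $\mathcal L(\eta)>0$, so a maximizer is feasible by (3). Its price satisfies $\frac12\eta\mathcal R\le\mathcal L(\eta/2)-\mathcal L(\eta)=O(p)$.

Both choices of $\eta$ lie in $[p,1]$ on the stated range of $g$, once $C$ is large. ∎

## E Proof of Theorem 4

Put $\mathcal C_u(\pi)=u\,\mathcal G_{0,u}(\pi)$ and $\mathcal G_i=\mathcal G_{u_{i-1},u_i}$. The integral of the quantile function of $S$ over $(0,u)$ equals $\max_t\{ut-\mathbb E(t-S)_+\}$, and the maximum is attained at the $u$-th quantile. Let $t_u^\pi$ and $t_u^*$ be the $u$-th quantiles of $S(\pi)$ and $S(\pi^*)$. Then, for $0<u<1$,

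$$\mathcal D_\pi(1\{\cdot<t_u^*\})\le\mathcal C_u(\pi)\le\mathcal D_\pi(1\{\cdot<t_u^\pi\}),\qquad\mathcal C_1(\pi)=\mathcal D_\pi(1). \tag{18}$$

If the price is bounded, Lemma 9 shows that $t_u^\pi/\sqrt T$ and $t_u^*/\sqrt T$ both tend to $z_u$.

*Necessity.* Let $\pi_T$ have bounded price, and let $w_1,\dots,w_K>0$. Summation by parts gives

$$\sum_i\ell_iw_i\mathcal G_i=w_K\mathcal C_1+\sum_{i<K}(w_i-w_{i+1})\mathcal C_{u_i}.$$

Let $w_T$ take the values $w_1,\dots,w_K$ in order. Place its $i$-th jump at $t^{\pi_T}_{u_i}$ if $w_i\ge w_{i+1}$, and at $t^*_{u_i}$ otherwise. For large $T$ this is a positive step sequence, and (18) gives

$$\sum_i\ell_iw_i\mathcal G_i(\pi_T)\le\mathcal D_{\pi_T}(w_T). \tag{19}$$

Suppose now that $\pi_T$ meets the requirements, possibly along a subsequence. Its price is bounded, because $-\mathcal R=\sum_i\ell_i\mathcal G_i$. Choose $q_j=\mathcal Q^\dagger_{\tau_j}-y_j-o(1)$ with $\mathcal Q_{\tau_j}(\pi_T)\ge q_j$, so that $b_j(\pi_T)\ge0$.

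Take $w_i=e^{\lambda g_i}$ and $\nu_j=e^{-\lambda y_j}$. Then $\Sigma$ is the left side of (1). By (19) and (5),

$$\sum_i\ell_iw_ig_i-\sum_j\nu_jy_j\le\sum_i\ell_iw_ig_i-\sum_j\nu_jy_j-\lambda^{-1}\Sigma\log\Sigma .$$

Hence $\Sigma\le1$.

*Sufficiency.* Suppose that $\Sigma\le1$ for these weights. Place the jumps of $w_T$ at $z_{u_i}\sqrt T$, and use the thresholds $q_j=\mathcal Q^\dagger_{\tau_j}-y_j-\epsilon$. Let $\pi_T$ attain the limit in Proposition 2.

By (6) with $\tilde w\equiv1$, its price is bounded. Then (6) and (18) give

$$\mathcal G_i(\pi_T)\to g_i-\lambda^{-1}\log\Sigma\ge g_i,\qquad b_j(\pi_T)\to\epsilon-\lambda^{-1}\log\Sigma>0 .$$

By (3), $\mathcal Q_{\tau_j}(\pi_T)\ge q_j$ for large $T$. Letting $\epsilon\to0$ slowly completes the proof. ∎

## F Proofs of Corollaries 6 and 7

Regimes with bounded price have bounded band gains. Indeed, (19) and (5) with $J=0$, giving weight two to band $i$ and one to the others, bound $\ell_i\mathcal G_i-\mathcal R$ from above. The identity $\sum_i\ell_i\mathcal G_i=-\mathcal R$ then gives lower bounds. We may therefore pass to subsequences along which all gains converge.

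*Corollary 6.* Theorem 4 with $K=J=1$ gives the limiting price. To meet the constraint exactly, apply sufficiency at $y-\epsilon$ and let $\epsilon\to0$.

Next take any partition that does not have $\tau$ as an endpoint. Every subsequential limit $(g_i)$ of the gains satisfies

$$\sum_i\ell_ig_i=-x,\qquad\sum_i\ell_ie^{\lambda g_i}\le1-e^{-\lambda y}=e^{-\lambda x}.$$

This is the equality case of Jensen's inequality, so every $g_i$ equals $-x$. Thus $\mathcal C_u\to-ux$ for all $u\ne\tau$.

By Theorem 4 with $J=0$, both $\mathcal C_\tau-\mathcal C_{\tau-\epsilon}$ and $\mathcal C_{\tau+\epsilon}-\mathcal C_\tau$ have upper limit at most $\lambda^{-1}\epsilon\log(1/\epsilon)$. Letting $\epsilon\to0$ gives $\mathcal C_\tau\to-\tau x$.

*Corollary 7.* Apply Theorem 4 with $J=0$ to the bands $(0,\tau)$ and $(\tau,1)$. The limiting price is the minimum of $-\tau g_1-(1-\tau)g_2$ subject to $g_1\ge g$ and $\tau e^{\lambda g_1}+(1-\tau)e^{\lambda g_2}\le1$.

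With $g_2$ as large as possible, this objective is continuous and increasing in $g_1\ge0$. Its value at $g_1=g$ is the stated limit, and exact feasibility follows by applying sufficiency at $g+\epsilon$. If $\tau e^{\lambda g}\ge1$, no finite pair $(g_1,g_2)$ satisfies the constraints, so no subsequence of feasible regimes has bounded price. ∎
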